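# Rank Limits of Spectral-Energy Positional Encodings on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral-energy encodings describe a node by the squared entries of Laplacian eigenvectors. Eigenvectors are linearly independent, but their squares need not be, so $m$ coordinates may offer a linear probe far fewer than $m$ features. We determine how few on trees. For basis-invariant projector energies, the least possible rank of $m$ coordinates is $\sqrt{2m}$, up to an additive constant. For coordinate energies in a randomly rotated eigenbasis, the rank is at least $m/4$ on every tree, and at least $m/2$ in the low-frequency range. It follows that the average mixing matrix of every $n$-vertex tree has rank at least $n/4$. The previous lower bound, proved for simple spectrum, was 3. We also construct trees with simple spectrum and rank at most $3n/8+4$, improving the previous $4n/9$.

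## 1 Introduction

Laplacian eigenvectors are a standard source of node positions in graph learning, and squaring their entries removes their sign ambiguity. Yan et al. (2026a) combine these squared entries, called energies, with anchor distances. They consider a coordinate form, which depends on the eigenbasis, and a projector form, which does not. They also fit structural probes to the resulting codes on dependency trees.

Their converse counts each of the $m$ spectral coordinates as a separate resource. That is enough to prove impossibility, but it does not show that the coordinates differ in any useful way. On a cycle, every projector energy is a constant vector.

**Motivation:** A linear probe, like the input layer of a network, sees the span of its features. So we ask: *On a tree, how many of $m$ energy coordinates must be linearly independent, and how much of this dimension is lost by requiring basis invariance?*

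**Outline & Primary Contributions:**

1. Any $m$ projector energies of a tree span at least $\sqrt{2m}-9/2$ dimensions (Theorem 3). For every $m$, some tree has rank at most $\sqrt{2m}+3$ (Proposition 8).
2. After a random rotation within each eigenspace, any $m$ coordinate energies span at least $m/4$ dimensions, and low-frequency ones span at least $m/2$ (Theorem 5).
3. The average mixing matrix of a tree has rank at least $n/4$ (Corollary 6), and can have rank at most $3n/8+4$ even with simple spectrum (Proposition 9).

Section 2 discusses earlier work and Section 3 fixes notation. Sections 4 and 5 give the lower bounds and the constructions. All proofs are in Appendix A.

## 2 Literature Review

### 2.1 Spectral Positional Encodings

Lim et al. (2023) build networks invariant to eigenvector signs and bases. Random-walk return probabilities (Dwivedi et al., 2022) are linear combinations of projector energies. Yan et al. (2026a) bound the number of quantized energy codes from above, and Yan et al. (2026b) give achievability criteria in terms of collision probabilities. These results do not bound the rank of the features from below.

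### 2.2 The Average Mixing Matrix

Let $\Pi_\theta$ be the spectral projectors of an adjacency matrix. The average mixing matrix is $\widehat M=\sum_\theta\Pi_\theta\circ\Pi_\theta$, where $\circ$ is the entrywise product (Godsil, 2013). When the spectrum is simple, its rank is that of the full matrix of energies.

The closest work is Godsil, Guo, and Sinkovic (2018). For trees with simple spectrum, they show that the rank is at most $\lceil n/2\rceil$ and, apart from the smallest trees, at least 3. They give an infinite family with rank at most $4n/9$, and leave open whether the rank must grow with $n$. Coutinho, Juliano, and Spier (2023) prove that no tree has three pairwise strongly cospectral vertices. This limits repeated rows of $\widehat M$, but not general linear relations among its rows.

### 2.3 Squared Eigenfunctions and Inverse Problems

Squared eigenfunctions are the gradients of eigenvalues with respect to a potential, and are a classical tool of inverse spectral theory (Pöschel and Trubowitz, 1987). Privat and Sigalotti (2010) prove that they are independent on generic Euclidean domains.

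On trees, we use the standard continued-fraction recursion, as in Leal Duarte (1989). Our Lemma 2 is closely related to a Jacobian nonsingularity result of Monfared and Shader (2013), which assumes strict interlacing throughout the tree. That sibling subtrees with a common eigenvalue can produce a localized eigenvector goes back to Parter (1960).

### 2.4 Relation to Our Work

We make no genericity or interlacing assumption on the matrix. Sibling subtrees of unweighted trees often share eigenvalues, and the main task is to bound the dependencies this creates. We know of no earlier worst-case rank bound for projector energies or for a truncated spectrum.

## 3 Problem Formulation

Let $T=(V,E)$ be a tree with $n$ vertices. A *tree matrix* is a real symmetric matrix $A$ such that, for $u\ne v$, we have $A_{uv}\neq0$ exactly when $uv\in E$. The diagonal is arbitrary. Examples are the adjacency matrix and the normalized Laplacian $\mathcal L$, with or without edge weights.

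Write $\psi^2$ for the entrywise square of a vector $\psi$. Let $\phi_1,\dots,\phi_n$ be an orthonormal eigenbasis of $\mathcal L$, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. Let $\Pi_1,\Pi_2,\dots$ be the projectors onto the distinct eigenspaces, in the same order. The two encodings of Yan et al. (2026a) are the rows of the $n\times m$ matrices

$$
X_m=n\,[\phi_2^2,\dots,\phi_{m+1}^2],\qquad 
X_m^{\rm proj}=n\,[\operatorname{diag}\Pi_2,\dots,\operatorname{diag}\Pi_{m+1}].
$$

Their observation map $F$ records the anchor distances of a vertex together with its row, quantized by $x\mapsto\lfloor x/\eta\rfloor$.

An *energy vector* for an eigenvalue $\theta$ of $A$ is a nonzero finite sum $\sum_i\psi_i^2$ with $A\psi_i=\theta\psi_i$. Every column above is an energy vector.

We study the rank of these matrices. It equals the largest number of nodes on which a linear probe can fit arbitrary real labels.

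## 4 Theoretical Analysis

We first compute the span of the squared resolvent entries on a subtree, and then derive both lower bounds from it.

### 4.1 Squared-resolvent identity

Root $T$ at any vertex $o$. Let $T_v$ consist of $v$ and its descendants. Put $\beta_v=A_{uv}$ when $u$ is the parent of $v$, and $\beta_o=1$.

A *branch* is a union $B=T_{v_1}\cup\dots\cup T_{v_k}$, where the $v_i$ are distinct siblings. We include $\emptyset$ and $V=T_o$. Let $A_B$ be the principal submatrix on $B$, let $b_B=\sum_i\beta_{v_i}e_{v_i}$, and write

$$
R_B(z)=(z-A_B)^{-1}b_B=\sum_{\theta\in\Theta_B}\frac{\psi_{B,\theta}}{z-\theta}.
$$

Here $\psi_{B,\theta}$ is the projection of $b_B$ onto the $\theta$-eigenspace of $A_B$, and $\Theta_B$ is the set of $\theta$ for which it is nonzero. Define

$$
d_B=|\Theta_B|,\qquad P_B(z)=\prod_{\theta\in\Theta_B}(z-\theta).
$$

We write $R_{B,v}$ for the entry of $R_B$ at $v$.

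**Lemma 1.**

*(a) If a branch $B$ is split into branches $B_1,B_2$ with the same parent, then $R_B=R_{B_1}\oplus R_{B_2}$ and $\Theta_B=\Theta_{B_1}\cup\Theta_{B_2}$.*

*(b) If $B=T_v$ and $B'=B\setminus\{v\}$, then*
$$
d_B=d_{B'}+1,\qquad R_{B,v}=\beta_vP_{B'}/P_B,\qquad R_B|_{B'}=R_{B,v}R_{B'}.
$$

*(c) In the setting of (b), if $v$ has parent $u$ and $A\psi=\theta\psi$, then*
$$
P_B(\theta)\psi(v)=\beta_vP_{B'}(\theta)\psi(u).\tag{1}
$$

In particular, $d_B$ is nondecreasing under inclusion of branches.

**Lemma 2.** *For every branch $B$,*
$$
\operatorname{span}_{\mathbb R}\{R_{B,v}^2,\ zR_{B,v}^2:v\in B\}
=\operatorname{span}_{\mathbb R}\{(z-\theta)^{-1},\ (z-\theta)^{-2}:\theta\in\Theta_B\}.
$$
*Hence the functions $R_{B,v}^2$ span at least $d_B$ dimensions.*

### 4.2 The square-root law

**Theorem 3.** *Choose one energy vector for each of $m$ distinct eigenvalues of a tree matrix. If these vectors span $\rho$ dimensions, then*
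$$
m\le\frac{\rho(\rho+9)}2 .
$$
*In particular, on every tree,*
$$
\operatorname{rank}X_m^{\rm proj}\ge\sqrt{2m}-\frac92 .
$$

The proof exposes the vertices one at a time. At first, all energy vectors are multiples of points on one polynomial curve. Whenever some leave the curve, the dimension increases, and the number leaving is at most the current dimension. Summing gives the leading term $1+2+\dots+\rho$.

### 4.3 The linear law

For an eigenvector $\psi$ with eigenvalue $\theta$, define its *lift* by
$$
\widehat\psi=(\psi^2,\ \theta\psi^2)\in(\mathbb R^2)^V .
$$
If the squares of some eigenvectors span $\rho$ dimensions, their lifts span at most $2\rho$.

**Lemma 4.** *Every tree matrix has an orthogonal eigenbasis in which the lifts of any $m$ members span at least $m/2$ dimensions.*

**Theorem 5.** *Choose independent Haar-random orthonormal bases in the eigenspaces of a tree matrix $A$. Almost surely, the following hold for every set of $m$ basis vectors, where $\rho$ is the dimension spanned by their squares.*

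*(a) $\rho\ge m/4$.*

*(b) If $A$ has constant diagonal $c$ and the $m$ eigenvalues lie strictly on one side of $c$, then $\rho\ge m/2$.*

*(c) If, in addition to the hypotheses of (b), these eigenvalues are simple and there is a vertex at which none of the $m$ vectors vanishes, then $\rho=m$.*

For simple eigenvalues the random choice only changes signs, so the conclusions are deterministic. Since $\mathcal L$ has diagonal 1, part (b) gives $\operatorname{rank}X_m\ge m/2$ whenever $\lambda_{m+1}<1$.

**Corollary 6 (Average mixing).** *Every tree on $n$ vertices satisfies $\operatorname{rank}\widehat M\ge n/4$.*

**Corollary 7 (Quantized codes).** *Fix a tree, an eigenbasis, anchors, and either encoding. Let $\rho$ be the rank of its energy matrix. For all sufficiently small $\eta$, there are $\rho$ vertices on which a linear function of the quantized code can fit arbitrary real labels. In particular, $|\operatorname{Im}F|\ge\rho$.*

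## 5 Evaluation on Explicit Families

We test the bounds against exact constructions rather than numerical experiments.

### 5.1 Spherically symmetric trees

**Proposition 8.** *For every $m\ge1$, there is an unweighted tree with at least $m$ distinct nonzero normalized-Laplacian eigenvalues for which $X_m^{\rm proj}$ has at most $\sqrt{2m}+3$ distinct rows.*

Together with Theorem 3, this gives
$$
\sqrt{2m}-\frac92\ \le\ \min_T\operatorname{rank}X_m^{\rm proj}\ \le\ \sqrt{2m}+3 .
$$
The same bounds hold for the least number of distinct unquantized projector codes. On these very trees, $m$ randomly rotated coordinate energies have rank at least $m/4$.

### 5.2 Trees with simple spectrum

**Proposition 9.** *For every positive integer $L\equiv10\pmod{30}$, there is an unweighted tree on $n=4L+14$ vertices whose adjacency matrix has simple spectrum and whose energies span at most $3n/8+4$ dimensions.*

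The best constant in Theorem 5(a) therefore lies in $[1/4,3/8]$. Taking the $n/2$ positive eigenvalues shows that the best constant in Theorem 5(b) lies in $[1/2,3/4]$.

### 5.3 Necessity of the hypotheses

Theorem 3 fails once a single cycle is allowed, since the projector energies of a cycle have rank one.

Theorem 5 fails for arbitrary bases. On a star with $2^k$ leaves, the nonconstant columns of a Sylvester–Hadamard matrix give $2^k-1$ orthogonal eigenvectors with the same square.

## Limitations

**Constants.** The square-root law is sharp up to an additive constant. The linear law is sharp in order, but we do not determine its constant. Proposition 9 concerns the adjacency matrix, and the constant for unweighted normalized Laplacians may differ.

**Quantization.** Rank is an exact algebraic quantity. We give no singular-value bound, and the resolution needed in Corollary 7 depends on the tree and the basis.

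**Downstream modeling.** The results measure what a linear probe can represent on one tree. They do not address generalization between trees.

## A Proofs for Sections 4 and 5

Vectors defined on a subset of $V$ are extended by zero when needed.

### A.1 Proof of Lemma 1

Part (a) holds because $A_B$ is block diagonal.

For (b), eliminating the coordinates in $B'$ gives
$$
R_B|_{B'}=R_{B,v}R_{B'},\qquad 
R_{B,v}=\frac{\beta_v}{z-A_{vv}-b_{B'}^{\mathsf T}R_{B'}} .
$$
For every branch $C$, the function
$$
b_C^{\mathsf T}R_C=\sum_{\theta\in\Theta_C}\frac{\|\psi_{C,\theta}\|^2}{z-\theta}
$$
has denominator $P_C$ in lowest terms. Taking $C=B'$ shows that $R_{B,v}=\beta_vP_{B'}/P$ in lowest terms, with $P$ monic of degree $d_{B'}+1$. Taking $C=B$ shows that $P=P_B$.

For (c), the polynomial vector $f=P_BR_B$ and the eigenvector $\psi$ satisfy
$$
(\theta-A_B)f(\theta)=\beta_vP_B(\theta)e_v,\qquad 
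(\theta-A_B)\psi|_B=\beta_v\psi(u)e_v .
$$
Symmetry of $A_B$ gives $P_B(\theta)\psi(v)=f_v(\theta)\psi(u)$, and $f_v=\beta_vP_{B'}$ by (b). ∎

### A.2 Proof of Lemma 2

Call the left side $\mathcal S_B$. By partial fractions, the right side is $P_B^{-2}\,\mathbb R[z]_{<2d_B}$. We use induction on $|B|$, the empty branch being trivial.

If $B$ splits into nonempty branches $B_1,B_2$, then $\mathcal S_B=\mathcal S_{B_1}+\mathcal S_{B_2}$, and the claim follows from Lemma 1(a). If $B=T_v$, Lemma 1(b) gives
$$
P_B^2\mathcal S_B
=\operatorname{span}\{P_{B'}^2,\ zP_{B'}^2\}+\mathbb R[z]_{<2d_{B'}}
=\mathbb R[z]_{<2d_B}.
$$
Thus $\dim\mathcal S_B=2d_B$, which also gives the last assertion. ∎

### A.3 Proof of Theorem 3

Call the chosen energy vectors $x_\theta$. We prove $m\le\rho(\rho+9)/2$ by induction on $m+n$. The case $m=0$ is trivial.

**Step 1: ordering the vertices.** Starting at $o$, repeatedly move to a child $v$ that maximizes $d_{T_v}$, until a childless vertex is reached. List this path from the bottom as $u_1,\dots,u_h=o$.

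Suppose every $x_\theta$ vanishes at $u_1$. Then so does every eigenvector occurring in these sums of squares. These vectors remain eigenvectors when the leaf $u_1$ is deleted, and induction applies. So assume that some $x_\theta(u_1)\ne0$.

Order the vertices as follows. Begin with $u_1$. For $i=2,\dots,h$, list $u_i$ and then the subtrees of its remaining children, one whole subtree after another, with parents before children inside each. Let $V_t$ be the set of the first $t$ vertices. Every vertex after the first has exactly one earlier neighbor.

**Step 2: the curve.** Put $R=R_V$. For a branch $B$ with parent $u$, the equation $(z-A)R=e_o$ gives
$$
R|_B=R_uR_B.\tag{2}
$$
By Lemma 1(b), all entries of $R$ are nonzero rational functions, and $R$ satisfies (1) identically, with $z$ in place of $\theta$.

Multiply $(R_v^2)_{v\in V_t}$ by a rational function so that its entries become polynomials with no common factor. Call the result $\gamma_t(z)$, and let $D_t$ be the largest degree of an entry. Then $\gamma_t$ never vanishes, and $\gamma_{t+1}|_{V_t}$ is a nonzero polynomial multiple of $\gamma_t$. Define
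$$
W_t=\operatorname{span}\big(\{\gamma_t(s):s\in\mathbb R\}\cup\{x_\theta|_{V_t}\}_\theta\big),\qquad w_t=\dim W_t .
$$
Restriction maps $W_{t+1}$ onto $W_t$, so $w_t$ is nondecreasing. The values of a polynomial vector span the same dimension as its entries. Hence (2) and Lemma 2 give
$$
w_t\ge d_B\quad\text{for every branch }B\subseteq V_t.\tag{3}
$$

Call $\theta$ *regular at $t$* if $x_\theta|_{V_t}$ is a multiple, possibly zero, of $\gamma_t(\theta)$. Every chosen eigenvalue is regular at 1, and regularity at $t+1$ implies regularity at $t$.

**Step 3: adding one vertex.** For $t<n$, we claim:

(i) $D_{t+1}\le4w_t$.

(ii) At most $w_t$ eigenvalues are regular at $t$ but not at $t+1$. If there is one, then $w_{t+1}>w_t$.

Let $v$ be the new vertex, and take $i$ with $v\in T_{u_i}\setminus T_{u_{i-1}}$. Let $B$ be the union of the child subtrees of $u_i$ contained in $V_t$. Let $C$ be the child subtree containing $v$, or $\emptyset$ if $v=u_i$. By the choice of path and (3),
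$$
d_C\le d_{T_{u_{i-1}}}\le d_B\le w_t.\tag{4}
$$
The set $V_{t+1}$ lies in $\{u_i\}\cup B\cup C$. On that set, $R$ is proportional to $P_{B\cup C}\cdot(1,R_{B\cup C})$, a polynomial vector of degree at most $2w_t$. Squaring proves (i).

For (ii), let $y$ be the earlier neighbor of $v$. Squaring (1) on the edge $vy$ gives polynomials $f,g$ such that
$$
f(\theta)^2x(v)=g(\theta)^2x(y)\tag{5}
$$
holds for both $x=x_\theta$ and $x=\gamma_{t+1}(\theta)$. If $y$ is the parent of $v$, then $f=P_{T_v}$ and $T_v\subseteq C$. Otherwise $y=u_{i-1}$ and $f=\beta_yP_{T_y\setminus\{y\}}$. In both cases $f\neq0$, and $\deg f\le w_t$ by (4).

Suppose $\theta$ is regular at $t$ but not at $t+1$. Then $x_\theta|_{V_{t+1}}$ and $\gamma_{t+1}(\theta)$ are independent, while their restrictions to $V_t$ are dependent. Some linear combination of them therefore equals $e_v$. So $e_v\in W_{t+1}$, which gives $w_{t+1}>w_t$. Also $e_v$ satisfies (5), which gives $f(\theta)=0$. This proves (ii).

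The steps at which regularity is lost thus have distinct values of $w_t$. Consequently,
$$
\#\{\theta\text{ not regular at }t+1\}\le\frac{w_t(w_t+1)}2.\tag{6}
$$

**Step 4: stopping.** Let $c_t$ count the eigenvalues that are regular at $t$ and have $x_\theta|_{V_t}\ne0$. Since $c_1>0=D_1$, there is a largest $t$ with $c_t>D_t$. Put $w=w_t\ge1$.

By Lagrange interpolation, the values of $\gamma_t$ at these $c_t$ points span all its values. Hence the vectors $x_\theta|_{V_t}$ alone span $W_t$, and $w\le\rho$.

Suppose $t<n$. Then $c_{t+1}\le D_{t+1}\le4w$. By (6), at most $w(w+9)/2$ of the $x_\theta$ are nonzero on $V_{t+1}$. The others lie in the kernel of restriction to $V_t$, so they span at most $\rho-w$ dimensions. There are fewer than $m$ of them, and induction gives
$$
m\le\frac{w(w+9)}2+\frac{(\rho-w)(\rho-w+9)}2\le\frac{\rho(\rho+9)}2 .
$$

Suppose $t=n$. The polynomial vector $P_VR$ never vanishes, so we may take $\gamma_n=(P_VR)^2$. Its entry at $o$ is $P_{V\setminus\{o\}}^2$. A regular $\theta$ with $x_\theta(o)=0$ is therefore a root of $P_{V\setminus\{o\}}$. Any $\theta$ with $x_\theta(o)\ne0$ lies in $\Theta_V$. Thus $c_n\le2d_V\le2w$ by (3), and (6) gives $m\le w(w+1)/2+2w\le\rho(\rho+9)/2$.

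Finally, $2m\le\rho(\rho+9)\le(\rho+9/2)^2$. ∎

### A.4 Proof of Lemma 4

**Step 1: the basis.** Decompose $V$ recursively. Reduce each branch $T_v$ to $T_v\setminus\{v\}$, and split each branch with several components into two nonempty branches in a fixed way.

At a split $B=B_1\sqcup B_2$, create for each $\theta\in\Theta_{B_1}\cap\Theta_{B_2}$ the vector
$$
\omega_{B,\theta}=\frac{\psi_{B_1,\theta}}{\|\psi_{B_1,\theta}\|^2}-\frac{\psi_{B_2,\theta}}{\|\psi_{B_2,\theta}\|^2}.\tag{7}
$$
It is a $\theta$-eigenvector of $A_B$ orthogonal to $b_B$, and hence an eigenvector of $A$. Let $\Omega_B$ be the set of vectors created at $B$ or further down in its decomposition.

Every member of $\Omega_B$ is an eigenvector of $A_B$ orthogonal to $b_B$, so it is orthogonal to every $\psi_{B,\theta}$. Applied to $B_1$ and $B_2$, this shows that the vectors (7) are orthogonal to those created below them. They are orthogonal to one another because their eigenvalues differ.

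Lemma 1 and induction give $|\Omega_B|+d_B=|B|$. Therefore
$$
\Omega_V\cup\{\psi_{V,\theta}:\theta\in\Theta_V\}\tag{8}
$$
is an orthogonal eigenbasis of $A$.

**Step 2: the spaces $H_B$.** For an $\mathbb R$-linear functional $\xi$ on $\mathbb R(z)$, define
$$
\iota_B(\xi)=\big(\xi(R_{B,v}^2),\ \xi(zR_{B,v}^2)\big)_{v\in B},
$$
and let $H_B$ be the image of $\iota_B$. By Lemma 2,
$$
\iota_B(\xi)=0\iff
\xi\big((z-\theta)^{-1}\big)=\xi\big((z-\theta)^{-2}\big)=0\ \text{ for all }\theta\in\Theta_B.\tag{9}
$$
Let $\xi_\theta$ extract the coefficient of $(z-\theta)^{-2}$ in the Laurent expansion at $\theta$. Then $\iota_B(\xi_\theta)=\widehat\psi_{B,\theta}$ for $\theta\in\Theta_B$. By (9), these lifts are linearly independent members of $H_B$.

At a split, $\iota_B(\xi)=\iota_{B_1}(\xi)\oplus\iota_{B_2}(\xi)$, so $H_B\subseteq H_{B_1}\oplus H_{B_2}$.

If $B=T_v$ and $B'=B\setminus\{v\}$, restriction maps $H_B$ into $H_{B'}$. Indeed, $\iota_B(\xi)|_{B'}=\iota_{B'}(\xi')$, where $\xi'(f)=\xi(R_{B,v}^2f)$.

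**Step 3: an invariant.** Fix a subset $J$ of the basis (8). Put $J_B=J\cap\Omega_B$, and let $S_B$ be the span of the lifts of $J_B$. We claim that every branch in the decomposition satisfies
$$
2\dim S_B-\dim(S_B\cap H_B)\ge|J_B|.\tag{10}
$$

This is trivial for $B=\emptyset$. In passing from $B'$ to $B=T_v$, we have $J_B=J_{B'}$ and $S_B=S_{B'}$. Vectors in this space vanish at $v$, so $S_B\cap H_B\subseteq S_{B'}\cap H_{B'}$, and (10) is preserved.

Now consider a split, and abbreviate the subscripts $B_1,B_2$ to $1,2$. Let $Y$ be the set of $\theta$ with $\omega_{B,\theta}\in J$. Put $j=|Y|$, and let $Z$ be the span of the corresponding lifts.

Each of these lifts is a combination of $\widehat\psi_{1,\theta}$ and $\widehat\psi_{2,\theta}$ with positive coefficients. Hence $Z\subseteq H_1\oplus H_2$, $\dim Z=j$, and the coordinate projection $\pi$ onto $B_1$ is injective on $Z$. Put
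$$
K=(S_1\cap H_1)\oplus(S_2\cap H_2),\qquad s=\dim(Z\cap K).
$$
Since $K=(S_1\oplus S_2)\cap(H_1\oplus H_2)$, we have
$$
\dim S_B=\dim S_1+\dim S_2+j-s,\qquad S_B\cap H_B\subseteq K+Z .
$$

The space $K+Z$ has dimension $\dim K+j-s$. It contains the $s$-dimensional subspace $\pi(Z\cap K)$, because $\pi K\subseteq K$.

This subspace meets $H_B$ only in zero. To see this, suppose
$$
\iota_B(\xi)=\sum_{\theta\in Y}a_\theta\widehat\psi_{1,\theta}.
$$
Applying (9) on $B_1$ to $\xi-\sum a_\theta\xi_\theta$ gives $\xi((z-\theta)^{-2})=a_\theta$ for $\theta\in Y$. Since $Y\subseteq\Theta_2$, applying (9) on $B_2$ to $\xi$ shows that these numbers are zero.

It follows that $\dim(S_B\cap H_B)\le\dim K+j-2s$. Hence
$$
2\dim S_B-\dim(S_B\cap H_B)\ \ge\ 2\dim S_1+2\dim S_2-\dim K+j\ \ge\ |J_1|+|J_2|+j,
$$
which is (10).

**Step 4: the root.** The remaining $r=|J|-|J_V|$ members of $J$ have the form $\psi_{V,\theta}$. Their lifts span an $r$-dimensional space $Z'\subseteq H_V$. The dimension of $S_V\cap Z'$ is at most both $r$ and $\dim(S_V\cap H_V)$, so it is at most their average. By (10),
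$$
\dim(S_V+Z')\ \ge\ \dim S_V-\tfrac12\dim(S_V\cap H_V)+\tfrac r2\ \ge\ \tfrac12|J|. \qquad ∎
$$

### A.5 Proof of Theorem 5

First consider the basis (8). Part (a) follows from Lemma 4, since the lifts span at most $2\rho$ dimensions.

For (b), subtract $cI$ so that the diagonal is zero. Let $\Sigma$ be the diagonal sign matrix of the bipartition of $T$. On each branch, $\Sigma A_B\Sigma=-A_B$ and $\Sigma b_B=\pm b_B$. Hence $\Sigma\psi_{B,\theta}=\pm\psi_{B,-\theta}$, with the same sign for both parts of a split. So $\Sigma$ permutes the basis (8) up to signs, negating eigenvalues and preserving squares.

The $m$ chosen vectors and their images thus give $2m$ distinct basis vectors with the same span of squares. Part (a) gives $\rho\ge m/2$.

Now fix a set of $m$ positions in the basis. Orthonormal eigenbases are parametrized by a product of orthogonal groups. The required rank bound holds at the normalized basis (8), so some minor of the matrix of squares, of the required size, is nonzero there.

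This minor is a polynomial and is unchanged by sign flips of basis vectors. It is therefore not identically zero on any connected component of the product, and its zero set has Haar measure zero. There are finitely many sets of positions, so (a) and (b) hold almost surely.

For (c), root the tree at the stated vertex. The $m$ vectors and their images under $\Sigma$ are then multiples of $2m$ distinct vectors $\psi_{V,\theta}$. Their lifts are independent by Step 2 of A.4. Hence $2m\le2\rho$. ∎

### A.6 Proofs of Corollaries 6 and 7

For any orthonormal eigenbasis of the adjacency matrix,
$$
\widehat M=\sum(\phi_i\circ\phi_j)(\phi_i\circ\phi_j)^{\mathsf T},
$$
where the sum runs over ordered pairs with equal eigenvalues. The range of $\widehat M$ therefore contains every $\phi_i^2$. Theorem 5(a) with $m=n$ proves Corollary 6.

For Corollary 7, let $X$ be the energy matrix. As $\eta\to0$, we have $\eta\lfloor X/\eta\rfloor\to X$. A nonsingular $\rho\times\rho$ submatrix thus stays nonsingular for small $\eta$, and its rows give the required vertices. ∎

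### A.7 Proof of Proposition 8

Let $h=\lceil\sqrt{2m}\,\rceil+2$. Build a tree with levels $1,\dots,h$, with the leaves at level 1 and the root at level $h$. Each vertex of level $k\ge2$ has $b_k\ge2$ children, and we put $b_1=0$.

Automorphisms act transitively on each level and commute with the spectral projectors. So $X_m^{\rm proj}$ has at most $h\le\sqrt{2m}+3$ distinct rows. It remains to obtain enough distinct eigenvalues.

For $k<h$, take two sibling subtrees rooted at level $k$. Consider the vectors that are constant on each level of each subtree, opposite on the two subtrees, and zero elsewhere. They form an invariant subspace of $I-\mathcal L$. On it, the operator is a symmetric tridiagonal matrix whose characteristic polynomial $\chi_k$ satisfies
$$
\chi_0=1,\quad\chi_1=z,\quad
\chi_k=z\chi_{k-1}-\frac{b_k}{(b_k+1)(b_{k-1}+1)}\,\chi_{k-2}.
$$
The off-diagonal entries are nonzero, so each $\chi_k$ has $k$ distinct real roots and consecutive polynomials are coprime.

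Given $b_1,\dots,b_{k-1}$, a fixed $\theta\ne0$ is a root of $\chi_k$ for at most one value of $b_k$, because $\theta\chi_{k-1}(\theta)$ and $\chi_{k-2}(\theta)$ cannot both vanish. We may therefore choose the $b_k$ successively so that no nonzero root is repeated. This gives at least
$$
\sum_{k=1}^{h-1}(k-1)=\frac{(h-1)(h-2)}2\ge m
$$
distinct eigenvalues. Their eigenvectors change sign, so none corresponds to the zero eigenvalue of $\mathcal L$. ∎

### A.8 Proof of Proposition 9

We use two classical facts.

- If $\theta$ is a multiple eigenvalue of a tree matrix, then deleting some vertex leaves at least three components with eigenvalue $\theta$ (Parter, 1960; Wiener, 1984).
- For the adjacency matrix of a tree $G$, the entry $(z-A)^{-1}_{uv}$ equals $\chi(G-P)/\chi(G)$. Here $P$ is the vertex set of the path from $u$ to $v$, and $\chi$ denotes the characteristic polynomial (Godsil, 1993, Chapter 4).

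**Step 1: the tree.** Let $C$ be a path on $L$ vertices with two pendant two-vertex paths attached to the same endpoint. To form $G$, start with an edge $xy$. Attach to $x$ three pendant paths, with $L$, $L$ and 4 vertices. Join $y$ to two copies of $C$, each at the tip of one of its short paths. Then $G$ has $n=4L+14$ vertices.

Let $\sigma$ be the automorphism that exchanges the two long paths at $x$ and also exchanges the two copies of $C$.

Write $p_k$ for the characteristic polynomial of the $k$-vertex path, so that
$$
p_1=z,\quad p_2=z^2-1,\quad p_4=z^4-3z^2+1,\quad p_5=z(z^2-1)(z^2-3).
$$
Define
$$
g=p_2p_L-2p_1p_{L-1},\qquad q=p_5p_L-2p_4p_{L-1}.
$$
Both are characteristic polynomials of paths with one edge of weight $\sqrt2$, so both have simple real roots. Also $\chi(C)=p_2g$.

On $\sigma$-odd vectors, the adjacency matrix has characteristic polynomial $p_Lp_2g$. On $\sigma$-even vectors, it acts as the weighted tree $G'$ obtained by keeping one subtree from each exchanged pair and giving its attaching edge weight $\sqrt2$.

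Delete the edge $xy$ from $G'$. The side containing $x$ has characteristic polynomial $q$. So does the side containing $y$, since
$$
z\,p_2g-2\big(z\,p_2p_L-(2z^2-1)p_{L-1}\big)=q .
$$
Expanding along the edge $xy$ therefore gives
$$
\chi(G')=q^2-p_4p_Lp_2g,\qquad \chi(G)=p_Lp_2g\,\chi(G').\tag{11}
$$

**Step 2: the spectrum is simple.** The roots of $p_k$ are $2\cos(j\pi/(k+1))$ for $1\le j\le k$. Thus $p_a$ and $p_b$ are coprime whenever $a+1$ and $b+1$ are. Since $L\equiv10\pmod{30}$, the polynomial $p_L$ is coprime to $p_1p_2p_4p_{L-1}$, and $p_{L-1}$ is coprime to $p_2$.

The definition of $g$ now shows that it is coprime to $p_L$, $p_2$ and $p_{L-1}$. The definition of $q$ shows that it is coprime to $p_L$, $p_2$ and $p_4$. The identity
$$
q=z(z^2-3)g-2p_{L-1}
$$
shows that $q$ is also coprime to $g$. Hence $p_Lp_2g$ is squarefree and coprime to $\chi(G')$.

The tree $G'$ has two vertices of degree three and none of higher degree. Deleting $x$ leaves two components with coprime polynomials $p_L$ and $p_4$. Deleting the branching vertex of $C$ leaves two with coprime polynomials $p_{L-1}$ and $p_2$. So no three components share an eigenvalue, and the Parter–Wiener theorem shows that $\chi(G')$ is squarefree. Thus $G$ has simple spectrum.

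**Step 3: relations among the energies.** The spectrum is simple and symmetric about zero, and $n$ is even. It therefore consists of pairs $\pm\theta_j$ with $\theta_j>0$, for $1\le j\le n/2$. The two unit eigenvectors of a pair have the same square $\phi_j^2$. They also have the same parity $\varepsilon_j\in\{\pm1\}$ under $\sigma$, because $\sigma$ preserves both color classes.

The polynomial $q$ is odd of degree $L+5$, so it has $(L+4)/2$ positive roots. By (11) and Step 2, none is an eigenvalue of $G$.

Let $s$ be such a root, and let $v$ be any vertex outside the pendant four-vertex path. The path from $v$ to $\sigma v$ lies on one side of the edge $xy$ and contains the endpoint on that side. Deleting it leaves the other side as a component, whose characteristic polynomial is divisible by $q$. Hence
$$
0=(s-A)^{-1}_{v,\sigma v}
=2s\sum_{j=1}^{n/2}\frac{\varepsilon_j}{s^2-\theta_j^2}\,\phi_j(v)^2 .
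$$

The Cauchy matrix $\big(1/(s^2-\theta_j^2)\big)_{s,j}$ has full row rank, so these $(L+4)/2$ relations are independent. Restoring the four excluded vertices raises the rank by at most four. The energies therefore span at most
$$
\frac n2-\frac{L+4}2+4=\frac{3n}8+\frac{15}4
$$
dimensions. ∎
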